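\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{``Unseen Assets'' in Portfolio Optimization: Measuring the Sharpe Ratio of a Whole Market from a Vanishing Fraction of It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the maximal Sharpe ratio of a market of $M$ assets can be estimated from $N$ randomly selected assets observed for $T$ periods. The market may have any number of factors of any strength. We assume a floor on idiosyncratic risk, a fourth-moment bound, and that regularized efficient portfolios are diversified to a degree that is a fixed power of $M$. Consistent estimation is then possible if and only if both $N$ and $T$ grow faster than $M/\log M$. Almost every asset can therefore remain unobserved. The estimator extrapolates the out-of-sample performance curve of a simple online portfolio rule. The same threshold holds when assets are selected with unequal and unknown probabilities. In that case we also determine the minimax error, $\exp\{-\Theta(\sqrt{\min(N,T)\log M/M})\}$.
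\end{abstract}

\noindent{\bf Keywords:} Asset Pricing, Clairvoyant Sharpe Ratio, High-Dimensional Data, Minimax Estimation, Test Assets, Unseen Species

\section{Introduction}

Machine learning often forecasts the performance of a large model from a curve fitted to smaller ones. Ecology has an older version of this practice, in which the number of species in a population is forecast from those caught in a sample (Good and Toulmin, 1956). For species, the reach of such forecasts is known. A sample of size $n$ predicts what a larger sample will contain up to a size of order $n\log n$, and no further (Valiant and Valiant, 2011; Orlitsky et al., 2016).

Asset pricing faces a similar problem. The highest Sharpe ratio in the economy bounds the volatility of every stochastic discount factor (Hansen and Jagannathan, 1991), and it decides whether a benchmark portfolio is efficient. It depends on all assets, whereas the econometrician sees only some of them (Roll, 1977). The usual response is to treat the Sharpe ratio of the test assets as a lower bound.

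In their study of double descent, Lu, Yang and Zhang (2024) attempt more. They draw $N$ assets at random, record out-of-sample performance as $N$ grows, and fit a three-parameter curve to the population, or \emph{clairvoyant}, Sharpe ratio. They read the asymptote of this curve, 1.44 per year, as the economy's maximum. The calculation rests on a single-factor model and an assumed exponential shape. It raises a basic question: without such assumptions, what can a performance curve reveal about assets that are not in the sample?

There is no fixed conversion between the sample and the market. With one pervasive priced factor, a small sample of assets already delivers nearly the whole Sharpe ratio. With $M$ independent and identical assets, it delivers the fraction $N/M$ of the squared Sharpe ratio. In general, the value of an unseen asset depends on its covariances with other unseen assets, and none of these is observed.

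This paper determines when the problem can be solved. Let $D$ measure how diversified the market's regularized efficient portfolios are; in standard factor models $D$ is a power of $M$. We prove that the clairvoyant Sharpe ratio of the whole market can be estimated consistently if and only if
\[
\frac{\min(N,T)\,\log D}{M}\longrightarrow\infty .
\]
No factor structure, sparsity, or bound on the largest eigenvalues is required.

Two mechanisms produce the positive half of this result. First, we construct an online portfolio of the sampled assets whose average realized return matches the expected return of a clairvoyant ridge portfolio of \emph{all} $M$ assets. The match is accurate to a negative power of $D$. Second, this accuracy is high enough to extrapolate the ridge penalty to zero. Missing assets and missing periods are corrected in the same pass, so their costs do not compound.

The negative half limits every calibration exercise. If $N$ is at most of order $M/\log D$, no method is consistent. This remains true for Gaussian returns, even when the means and covariances of the sampled assets are known exactly. In particular, the limit of the Sharpe ratio curve cannot be estimated uniformly over markets of unrestricted size.

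\subsection{Contribution and Literature Review}

We contribute first to the estimation of the maximal Sharpe ratio. Kan and Zhou (2007) and Ao et al.\ (2019) use bias corrections for $N<T$, and Fan et al.\ (2019) use sparsity. Lu, Yang and Zhang (2024) cover $N>T$ for identity and single-factor covariance matrices. Hong et al.\ (2026) obtain consistency for general covariance matrices with bounded spectrum when $N/T$ converges. In these theorems every asset that enters the target is observed. To our knowledge, ours is the first consistency theorem for a general market most of whose assets are unobserved.

Our paper also relates to the estimation of functionals in high-dimensional regression. Kong and Valiant (2018) estimate explained variance from fewer observations than variables by polynomial approximation. J.~Lu (2026) finds the exact minimax rate for a linear functional in the proportional regime by combining estimated resolvents. Both observe all variables and, for unknown covariance, assume independent components and a bounded largest eigenvalue. Ameli et al.\ (2025) extrapolate eigenvalue distributions from submatrices under asymptotic freeness. The preprint \emph{How Much Is Left to Learn?} (2027) quantifies the instability of extrapolating a ridge curve in its penalty.

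Finally, we build on the unseen species literature. Our use of Chebyshev polynomials for upper bounds and of moment matching for lower bounds follows Wu and Yang (2018, 2019), whose support size problem corresponds to a market of independent assets. Our portfolio rule resembles online boosting (Beygelzimer et al., 2015). Sums over increasing indices were used to remove bias by Kong and Valiant (2017). Neu and Rosasco (2018) showed that geometric averaging of gradient iterates acts as a ridge penalty. The new ingredients here are an energy identity and a martingale decomposition that control sampling of assets and of periods together, for arbitrary dependence among returns.

\subsection{Organization}
Section 2 describes the model and the estimator. Section 3 states the results, Section 4 interprets them, and Section 5 concludes. All proofs are in the supplementary material.

\section{Problem Setup}

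\subsection{Market and sampling model}
A market is a finite set of assets with excess return vector $r$, mean $\mu$ and invertible covariance matrix $\Sigma$. The vectors $r_1,\dots,r_T$ are independent copies of $r$. We observe the names and returns of $N\le M$ assets, selected independently of the returns in one of two ways.
\begin{itemize}
\item \emph{Scenario 1.} The market has $M$ assets, and $N$ of them are drawn uniformly without replacement. We put $\pi_a=1/M$ for each asset $a$.
\item \emph{Scenario 2.} We make $N$ independent draws with unknown probabilities $\pi_a\ge 1/M$. The number of assets is unknown and at most $M$.
\end{itemize}
In both cases $M$ is known. We write $n=\min(N,T)$ and $\Pi=\operatorname{diag}(M\pi_a)\succeq I$.

\subsection{Clairvoyant Sharpe ratio $\sqrt\theta$}
The target is $\theta=\mu^\top\Sigma^{-1}\mu$, computed over the whole market. It is convenient to estimate $q=\theta/(1+\theta)$, which is equivalent whenever $\theta$ stays bounded. Following Britten-Jones (1999), we regress the constant payoff on returns. For $\lambda\ge0$, let
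\begin{equation}\label{ridge}
\ell(\lambda)=\min_{\omega}\Big\{\E(1-\omega^\top r)^2+\lambda\,\omega^\top\Pi^{-1}\omega\Big\}.
\end{equation}
By the Sherman--Morrison formula, the minimizer is the \emph{clairvoyant ridge portfolio}
\begin{equation}\label{omega}
\omega_\lambda=\frac{(\Sigma+\lambda\Pi^{-1})^{-1}\mu}{1+\mu^\top(\Sigma+\lambda\Pi^{-1})^{-1}\mu},
\end{equation}
and $\ell(0)=1-q$.

\subsection{Estimation strategy}
The estimator uses constants $\delta\in(0,1]$, $B\ge1$ and $D\in[3,M]$, which appear in the assumptions below. Set
\[
h=\frac{\log D}{n},\qquad \gamma=\frac{h}{2B},\qquad \lambda_0=2BMh,\qquad \varepsilon=\frac{\delta}{\lambda_0},\qquad J=\Big\lceil\frac{\log D}{50}\Big\rceil .
\]
Since $n\le M$, we have $\lambda_0\ge2$ and $\varepsilon\le1/2$.

We need $n$ independent draws $a_1,\dots,a_n$ from $\pi$. Scenario 2 provides them. In Scenario 1, generate $n$ independent uniform integers in $\{1,\dots,M\}$, and replace every occurrence of the $k$th distinct value by the $k$th sampled asset. Write $R_{it}$ for the return of asset $a_i$ in period $t$.

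\begin{definition}[Cascade Estimator]
Start from $\omega_{i,1}=0$ and $e_{1,t}=1$, and compute
\begin{equation}\label{cascade}
e_{i+1,t}=e_{i,t}-\omega_{i,t}R_{it},\qquad \omega_{i,t+1}=\omega_{i,t}+\gamma R_{it}e_{i,t}.
\end{equation}
For $s\in[1,2]$, put
\begin{equation}\label{lhat}
\widehat\ell(s)=sh^2\sum_{i=1}^n\sum_{t=1}^n(1+sh)^{-i}(1+h)^{-t}\,e_{i,t}.
\end{equation}
Let $s_j=1+j/J$, and let $\mathsf C_J$ be the Chebyshev polynomial of the first kind. Define $c_0,\dots,c_J$ by the partial fraction expansion
\begin{equation}\label{filter}
F(x):=\frac{(1+x/2)^J\,\mathsf C_J\!\left(\frac{1+\varepsilon-x/2}{1+x/2}\right)}{\mathsf C_J(1+\varepsilon)\prod_{j=0}^J(1+x/s_j)}=\sum_{j=0}^J\frac{c_j}{1+x/s_j}.
\end{equation}
Let $\widehat\ell_0$ be the point of $[0,1]$ nearest to $\sum_jc_j\widehat\ell(s_j)$, and set $\widehat q=1-\widehat\ell_0$.
\end{definition}

The numerator in (\ref{filter}) is a polynomial of degree at most $J$, so the expansion exists. The estimator has three useful features.
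\begin{enumerate}
\item[i)] The weights $\omega_{i,t}$ use only periods before $t$. Hence $1-e_{i,t}$ is the out-of-sample return of a portfolio of the first $i-1$ draws, and $\widehat q$ is read off a performance curve in the number of assets.
\item[ii)] It takes one pass through the data, inverts no matrix, and estimates no factors.
\item[iii)] It does not use the selection probabilities.
\end{enumerate}

\subsection{Performance evaluation metric}
\begin{definition}
For Scenario $k$, the minimax risk is $\mathcal R_k=\inf_{\widetilde q}\sup\E|\widetilde q-q|$. The infimum is over all estimators, possibly randomized. The supremum is over all markets, and in Scenario 2 all selection probabilities, that satisfy Assumptions 1--3.
\end{definition}

\section{Theoretical Results}

All bounds are finite-sample bounds, and $c$, $C$ and $D_0$ denote positive absolute constants. The governing parameter is
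\[
\Gamma=\frac{\min(N,T)\,\log D}{M}.
\]

\subsection{Scenario 1: randomly selected assets}

\subsubsection{Assumptions}

\begin{assumption}[Scale and Idiosyncratic Risk]
Every asset satisfies $\E r_a^2\le1$, and $\Sigma\succeq\delta I$.
\end{assumption}

The largest eigenvalue may be of order $M$, and there may be many eigenvalues at each intermediate scale.

\begin{assumption}[Fourth Moments]
Let $V=\sum_a\pi_ar_a^2$. Every payoff $g=\alpha+\omega^\top r$ satisfies $\E[Vg^2]\le B\,\E g^2$.
\end{assumption}

Conditions of this type are standard for stochastic gradient methods (Bach and Moulines, 2013). This one holds if $V\le B$, whatever the dependence among returns. Given Assumption 1, it also holds if $\E g^4\le B(\E g^2)^2$ for all such $g$. That covers Gaussian returns with $B=3$, and the independent-component models of Lu, Yang and Zhang (2024).

\begin{assumption}[Diversification]
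For every $\lambda\ge1$,
\[
\|\omega_\lambda\|_\infty^2\le\frac1D\qquad\text{and}\qquad \E(1-\omega_\lambda^\top r)^4\le\frac MD .
\]
\end{assumption}

The first inequality prevents a single asset from mattering too much. The second does the same for an event of probability $1/M$. Since $\E(1-\omega_\lambda^\top r)^2\le1$, the second holds with $D=M/B$ under the kurtosis bound above. The first is typical for every covariance matrix, in the following sense.

\begin{proposition}\label{generic}
Let $\Pi=I$, and let $\Sigma=\sum_k\sigma_k^2v_kv_k^\top$ be an eigendecomposition. Let $\mu=\sum_k\epsilon_kSR_k\sigma_kv_k$, where the $SR_k$ are fixed and the $\epsilon_k$ are independent uniform signs. Put $\eta=\max_k|SR_k|/\sigma_k$. With probability at least $1-2/M$,
\[
\sup_{\lambda\ge0}\|\omega_\lambda\|_\infty^2\le4\eta^2\log M .
\]
\end{proposition}

Here $SR_k$ is, up to sign, the Sharpe ratio of the $k$th eigen portfolio. A pervasive factor has $\sigma_k\asymp\sqrt M$ and may carry any bounded Sharpe ratio. Only $\log D$ enters our results, so it suffices that $\eta$ be at most some negative power of $M$.

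\subsubsection{Results for randomly selected assets}

\begin{proposition}[Replication]\label{replication}
Under Assumptions 1--3, if $\Gamma\ge1$, then for every $s\in[1,2]$,
\[
\E\big|\widehat\ell(s)-\ell(s\lambda_0)\big|\le CBD^{-1/5}.
\]
\end{proposition}

Since $1-\ell(\lambda)=\omega_\lambda^\top\mu$, a backtest on the sampled assets reveals the expected return of a portfolio that holds the whole market.

\begin{theorem}[Sharpe ratio of the whole market]\label{upper}
Under Assumptions 1--3,
\[
\E|\widehat q-q|\le CB\exp\left(-\frac1{71}\sqrt{\frac{\delta\,\Gamma}{B}}\right).
\]
\end{theorem}

The next theorem shows that a long history cannot replace missing assets, and that a wide cross-section cannot replace missing periods.

\begin{theorem}[Limits of extrapolation]\label{lower}
Let $\delta\le1/4$, $B\ge3$ and $D_0\le D\le M/\log^3M$.
\begin{enumerate}
\item[(a)] If $N\le M/400$, then $\mathcal R_1\ge c\exp(-163\,N\log D/M)$. This holds even if returns are Gaussian and the joint distribution of the sampled assets is known exactly.
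\item[(b)] If $T\le M$, then $\mathcal R_1\ge c\exp\big(-12\sqrt{T\log D/M}\big)$. This holds even if $N=M$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Sharp threshold]\label{threshold}
Fix $\delta\le1/4$ and $B\ge3$, and let $D\to\infty$ with $D\le M/\log^3M$. Then $\mathcal R_1\to0$ if and only if $\Gamma\to\infty$. If $D=M^\kappa$ for a fixed $\kappa\in(0,1)$, the condition is
\[
\min(N,T)\gg\frac{M}{\log M}.
\]
\end{corollary}

Diversification is thus essential: its logarithm is the factor by which one can see beyond the sample. In the over-parameterized regime $T\le N$, Theorems \ref{upper} and \ref{lower}(b) also agree on the order of the exponent.

\subsection{Scenario 2: unknown selection probabilities}

Test assets are seldom a uniform sample, because large and liquid securities are favored. Since $\theta$ does not depend on $\pi$, the same estimator applies without any reweighting.

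\begin{theorem}[Minimax rate]\label{selection}
Proposition \ref{replication} and Theorem \ref{upper} hold in Scenario 2. If $\delta\le1/4$, $B\ge3$ and $D_0\le D\le M/\log^3M$, then
\[
c\exp\big(-12\sqrt\Gamma\big)\le\mathcal R_2\le CB\exp\left(-\frac1{71}\sqrt{\frac{\delta\,\Gamma}{B}}\right).
\]
\end{theorem}

\begin{remark}[Other payoffs]\label{payoff}
Let $y$ be observed in each period, with $(y_t,r_t)$ i.i.d.\ and $\E y^2\le1$. Replace the constant payoff by $y$ in (\ref{ridge}) and in Assumptions 2 and 3. Start (\ref{cascade}) from $e_{1,t}=y_t$, and multiply the summand in (\ref{lhat}) by $y_t$. Then the bound of Theorem \ref{upper} holds for $\E|\widehat\ell_0-\ell(0)|$; we prove it in this form. For a candidate discount factor $y$, the quantity $\E y^2-\ell(0)$ is its squared Hansen--Jagannathan (1997) distance over the whole market. In regression, $\ell(0)$ is the error of the best linear predictor based on all variables, including those never recorded.
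\end{remark}

\section{Explanation: Eigen-Analysis and Unseen Assets}

\subsection{Eigen portfolios}
Write $\Pi^{1/2}\E[rr^\top]\Pi^{1/2}=\sum_k\tau_kv_kv_k^\top$ and $m_k=v_k^\top\Pi^{1/2}\E[yr]/\sqrt{\tau_k}$, where $y=1$ for the Sharpe ratio. Assumption 1 gives $\tau_k\ge\delta$. Solving (\ref{ridge}) in this basis yields
\begin{equation}\label{spectral}
\ell(\lambda)=\ell(0)+\sum_k\frac{m_k^2}{1+\tau_k/\lambda},\qquad \sum_km_k^2=\E y^2-\ell(0)\le1 .
\end{equation}
Because $\sum_jc_j=F(0)=1$, it follows that
\begin{equation}\label{bias}
\sum_jc_j\,\ell(s_j\lambda_0)=\ell(0)+\sum_km_k^2\,F(\tau_k/\lambda_0).
\end{equation}

A single ridge portfolio captures only the eigen portfolios with $\tau_k$ above $\lambda_0$, which is of order $M\log D/n$. The filter $F$ lowers this resolution by a factor $J^2$, while multiplying the noise by at most $e^{5J}$. Proposition \ref{replication} lets us take $J$ of order $\log D$. The final resolution is therefore of order $M/(n\log D)=1/\Gamma$.

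The proof of Proposition \ref{replication} does not use $\Sigma\succeq\delta I$, and $0\le F\le1$ on $[0,\varepsilon]$. If the eigenvalue floor fails, (\ref{bias}) shows that $\widehat q$ still lies between $\sum_{\tau_k\ge\delta}m_k^2$ and $q$, up to an error bounded in mean as in Theorem \ref{upper}. The estimator then errs on the conservative side.

\subsection{Why the two sampling errors do not compound}
Expanding (\ref{cascade}) expresses $e_{i,t}$ as a sum over staircase paths through the data matrix. A path never returns to an earlier draw or an earlier period. This removes the in-sample bias in both directions at once.

The sum has exponentially many terms. However, each step of (\ref{cascade}) acts on the pair $(\omega_{i,t}/\sqrt\gamma,\,e_{i,t})$ as a rotation followed by a slight dilation. The dilation is controlled by the size of a single return, so strong factors do not make the recursion unstable.

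\subsection{Measuring versus earning}
The cascade matches the mean of the clairvoyant ridge portfolio, but it need not match its risk. With independent and identical assets, every portfolio of the sampled assets has squared Sharpe ratio at most $\theta N/M$. When $M/\log D\ll N\ll M$ and $T\ge N$, the market's Sharpe ratio can thus be measured although only a vanishing share of it can be earned from the sample.

\section{Conclusion and Future Work}
A performance curve does contain information about assets outside the sample. In a diversified market it reveals the clairvoyant Sharpe ratio of a universe larger than the sample by a logarithmic factor, and no method reaches further uniformly. Our constants are crude, and we make no empirical claim.

Three questions remain open. First, for uniform sampling with $N\ll T$, we have the threshold but not the exact rate, whose exponent lies between the orders $\sqrt\Gamma$ and $\Gamma$. Second, Theorem \ref{lower}(b) uses rare events, so Gaussian markets may need fewer periods. Third, we do not know whether diversification of the tangency portfolio alone can replace Assumption 3.

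\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Ameli, S., van der Heide, C., Hodgkinson, L., and Mahoney, M. W. (2025). Spectral estimation with free decompression. arXiv:2506.11994.

Ao, M., Li, Y., and Zheng, X. (2019). Approaching mean-variance efficiency for large portfolios. \emph{Review of Financial Studies}, 32.

Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. \emph{NeurIPS}.

Beygelzimer, A., Hazan, E., Kale, S., and Luo, H. (2015). Online gradient boosting. \emph{NeurIPS}.

Britten-Jones, M. (1999). The sampling error in estimates of mean-variance efficient portfolio weights. \emph{Journal of Finance}, 54.

Fan, J., Weng, H., and Zhou, Y. (2019). Optimal estimation of functionals of high-dimensional mean and covariance matrix. arXiv:1908.07460.

Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika}, 43.

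Hansen, L. P. and Jagannathan, R. (1991). Implications of security market data for models of dynamic economies. \emph{Journal of Political Economy}, 99.

Hansen, L. P. and Jagannathan, R. (1997). Assessing specification errors in stochastic discount factor models. \emph{Journal of Finance}, 52.

Hong, S., Li, W., and Pan, G. (2026). High-dimensional precision matrix quadratic forms: Estimation framework for $p>n$. arXiv:2601.03815.

\emph{How Much Is Left to Learn? Predicting Model Accuracy Beyond the Learning Curve} (2027). arXiv:2612.50236.

Kan, R. and Zhou, G. (2007). Optimal portfolio choice with parameter uncertainty. \emph{Journal of Financial and Quantitative Analysis}, 42.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. \emph{Annals of Statistics}, 45.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

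Lu, Y., Yang, Y., and Zhang, T. (2024). ``Double descent'' in portfolio optimization: Dance between theoretical Sharpe ratio and estimation accuracy. arXiv:2411.18830.

Neu, G. and Rosasco, L. (2018). Iterate averaging as regularization for stochastic gradient descent. \emph{COLT}.

Orlitsky, A., Suresh, A. T., and Wu, Y. (2016). Optimal prediction of the number of unseen species. \emph{Proceedings of the National Academy of Sciences}, 113.

Roll, R. (1977). A critique of the asset pricing theory's tests, Part I. \emph{Journal of Financial Economics}, 4.

Timan, A. F. (1963). \emph{Theory of Approximation of Functions of a Real Variable}. Pergamon.

Valiant, G. and Valiant, P. (2011). Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. \emph{STOC}.

Wu, Y. and Yang, P. (2018). Sample complexity of the distinct elements problem. \emph{Mathematical Statistics and Learning}, 1.

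Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 47.
\par}

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proofs of the Upper Bounds}

We treat both scenarios together, with a general payoff $y$ as in Remark \ref{payoff}. For the analysis, extend $(a_i)$ and $(y_t,r_t)$ to two independent infinite i.i.d.\ sequences, and run (\ref{cascade}) for all $i,t\ge1$. By induction:
\begin{itemize}
\item $\omega_{i,t}$ depends only on $a_1,\dots,a_i$ and on periods before $t$;
\item $e_{i,t}=y_t-\sum_{j<i}\omega_{j,t}R_{jt}$ depends only on $a_1,\dots,a_{i-1}$ and on periods up to $t$.
\end{itemize}
Put $\beta=(1+h)^{-1}$, so that $h\sum_{t\ge1}\beta^t=1$.

\subsection{Lemma 1}

\begin{lemma}[Energy bound]\label{energy}
Let $A_{i,t}=\E\omega_{i,t}^2/\gamma$ and $G_{i,t}=\E e_{i,t}^2$. Then
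\[
\sum_{i,t\ge1}\beta^{i+t}(A_{i,t}+G_{i,t})\le\frac4{h^2}.
\]
\end{lemma}

\begin{proof}
Square the two equations in (\ref{cascade}). The cross terms cancel, leaving
\[
\frac{\omega_{i,t+1}^2}{\gamma}+e_{i+1,t}^2=(1+\gamma R_{it}^2)\Big(\frac{\omega_{i,t}^2}{\gamma}+e_{i,t}^2\Big).
\]
Condition on all draws and on periods before $t$. Since $\E r_a^2\le1$, we get $\E[R_{it}^2\omega_{i,t}^2]\le\E\omega_{i,t}^2$.

Since $e_{i,t}$ does not depend on $a_i$, averaging over $a_i$ gives $\E[R_{it}^2e_{i,t}^2]=\E[V_te_{i,t}^2]$. Given the draws and the earlier periods, $e_{i,t}$ is a fixed payoff of the form $y+\omega^\top r$. Assumption 2 therefore bounds this expectation by $BG_{i,t}$. As $B\ge1$ and $B\gamma=h/2$,
\[
A_{i,t+1}+G_{i+1,t}\le(1+h/2)(A_{i,t}+G_{i,t}).
\]

Let $H_k=\sum_{i+t=k}(A_{i,t}+G_{i,t})$, with $H_1=0$. The boundary values are $A_{k,1}=0$ and $G_{1,k}\le1$, so $H_{k+1}\le(1+h/2)H_k+1$. Hence $H_k\le(2/h)(1+h/2)^{k-1}$, and
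\[
\sum_{k\ge1}\beta^kH_k\le\frac{2}{h(1+h/2)}\sum_{k\ge1}\Big(\frac{1+h/2}{1+h}\Big)^k=\frac4{h^2}.\qedhere
\]
\end{proof}

\subsection{Proof for Proposition \ref{replication}}

Fix $s\in[1,2]$. Put $z=(1+sh)^{-1}\le\beta$ and $\lambda=s\lambda_0$. Then $sh\sum_{i\ge1}z^i=1$ and $\lambda\gamma/M=sh^2$. Define
\[
p_t=\omega_\lambda^\top r_t,\qquad u_t=y_t-p_t,\qquad w=\Pi^{-1}\omega_\lambda .
\]
The first-order condition for (\ref{ridge}) and the definition of $\Pi$ give
\begin{equation}\label{foc}
\E[u_tr_{a,t}]=\lambda w_a,\qquad \E[u_ty_t]=\ell(\lambda),\qquad \sum_a\pi_aw_ar_{a,t}=\frac{p_t}{M}.
\end{equation}
Since $\lambda\ge1$ and $\Pi\succeq I$, Assumption 3 gives $\|w\|_\infty^2\le1/D$ and $\E u_t^4\le M/D$. All series below converge absolutely in $L^1$, by Lemma \ref{energy} and the Cauchy--Schwarz inequality. This justifies rearranging them and taking conditional expectations term by term.

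\medskip\noindent\textbf{Step 1: Truncation.}
Let $U=sh^2\sum_{i,t\ge1}z^i\beta^te_{i,t}y_t$. We have $\E|e_{i,t}y_t|\le G_{i,t}^{1/2}$ and $\sum_{\max(i,t)>n}\beta^{i+t}\le2\beta^n/h^2$. By Cauchy--Schwarz and Lemma \ref{energy},
\begin{equation}\label{trunc}
\E|U-\widehat\ell(s)|\le2h^2\cdot\frac{\sqrt2\,\beta^{n/2}}{h}\cdot\frac2h\le6\beta^{n/2}.
\end{equation}

\medskip\noindent\textbf{Step 2: An exact decomposition.}
Summing the recursions (\ref{cascade}) with geometric weights gives
\begin{align}
\bar e_t&:=sh\sum_iz^ie_{i,t}=y_t-\sum_iz^i\omega_{i,t}R_{it},\label{ebar}\\
\bar\omega_i&:=h\sum_t\beta^t\omega_{i,t}=\gamma\sum_t\beta^tR_{it}e_{i,t}.\label{wbar}
\end{align}
Since $y_t=u_t+p_t$,
\begin{equation}\label{split}
U=h\sum_t\beta^t\bar e_tu_t+h\sum_t\beta^t\bar e_tp_t .
\end{equation}

Let $\mathcal F_t$ be generated by all draws and the first $t$ periods. Let $\mathcal G_i$ be generated by all periods and the first $i$ draws. Then $\bar e_tu_t$ is $\mathcal F_t$-measurable, and $\xi_i:=\lambda z^iw_{a_i}\bar\omega_i$ is $\mathcal G_i$-measurable. Define two sums of martingale differences:
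\[
Y_1=h\sum_t\beta^t\big(\bar e_tu_t-\E[\bar e_tu_t\mid\mathcal F_{t-1}]\big),\qquad
Y_2=\sum_i\big(\xi_i-\E[\xi_i\mid\mathcal G_{i-1}]\big).
\]

By (\ref{foc}) and (\ref{ebar}),
\[
\E[\bar e_tu_t\mid\mathcal F_{t-1}]=\ell(\lambda)-\lambda\sum_iz^iw_{a_i}\omega_{i,t}.
\]
The first sum in (\ref{split}) thus equals $\ell(\lambda)+Y_1-\sum_i\xi_i$. By (\ref{foc}) and (\ref{wbar}),
\[
\sum_i\E[\xi_i\mid\mathcal G_{i-1}]=\frac{\lambda\gamma}{M}\sum_{i,t}z^i\beta^te_{i,t}p_t=h\sum_t\beta^t\bar e_tp_t ,
\]
which is the second sum in (\ref{split}). Therefore
\begin{equation}\label{decomp}
U=\ell(\lambda)+Y_1-Y_2 .
\end{equation}

\medskip\noindent\textbf{Step 3: The error from sampling assets.}
Jensen's inequality gives $\E\bar\omega_i^2\le h\gamma\sum_t\beta^tA_{i,t}$. By orthogonality of martingale differences, $z^{2i}\le\beta^i$, and Lemma \ref{energy},
\begin{equation}\label{y2}
\E Y_2^2\le\sum_i\E\xi_i^2\le\frac{\lambda^2}{D}\,h\gamma\,\frac4{h^2}=\frac{2\lambda^2}{BD}.
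\end{equation}

\medskip\noindent\textbf{Step 4: The error from sampling periods.}
Jensen's inequality and Lemma \ref{energy} give
\[
h\sum_t\beta^t\E\bar e_t^2\le sh^2\sum_{i,t}z^i\beta^tG_{i,t}\le8 .
\]
For $b>0$, split $Y_1$ according to $u_t=u_t1\{|u_t|\le b\}+u_t1\{|u_t|>b\}$. By orthogonality, the first part has second moment at most $8hb^2$. For the second part, use $\E[u_t^21\{|u_t|>b\}]\le M/(Db^2)$. Its $L^1$ norm is then at most
\[
2h\sum_t\beta^t(\E\bar e_t^2)^{1/2}\,\frac{\sqrt{M/D}}{b}\le\frac{2\sqrt{8M/D}}{b}.
\]
Choosing $b^2=2\sqrt{M/(Dh)}$ yields
\begin{equation}\label{y1}
\E|Y_1|\le8(hM/D)^{1/4}.
\end{equation}

\medskip\noindent\textbf{Step 5: Conclusion.}
Since $\Gamma\ge1$, we have $hM\le\log^2D$. Hence $\lambda\le4B\log^2D$ and $h\le(\log^2M)/M\le1$. The latter gives $\beta^n\le e^{-nh/2}=D^{-1/2}$. Combining (\ref{trunc}) with (\ref{decomp})--(\ref{y1}),
\[
\E|\widehat\ell(s)-\ell(\lambda)|\le6D^{-1/4}+8D^{-1/4}\sqrt{\log D}+6BD^{-1/2}\log^2D\le CBD^{-1/5}.
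\]
This proves the proposition. \qed

\subsection{Proofs for Theorem \ref{upper} and the upper bound in Theorem \ref{selection}}

\noindent\textbf{Size of the filter.}
The function $\psi(x)=(1+\varepsilon-x/2)/(1+x/2)$ maps $[0,\varepsilon]$ onto $[1,1+\varepsilon]$ and maps $[\varepsilon,\infty)$ into $[-1,1]$. For $x\ge0$ we have $(1+x/2)^J\le\prod_j(1+x/s_j)$. Hence $0\le F\le1$ on $[0,\varepsilon]$. Since $1+\varepsilon\ge\cosh\sqrt\varepsilon$, for $x\ge\varepsilon$ we also have
\[
|F(x)|\le\frac1{\mathsf C_J(1+\varepsilon)}\le\frac1{\cosh(J\sqrt\varepsilon)}\le2e^{-J\sqrt\varepsilon}.
\]

\noindent\textbf{Size of the coefficients.}
Let $P(x)=(1+x/2)^J\mathsf C_J(\psi(x))$. Then
\[
c_j=\frac{P(-s_j)}{\mathsf C_J(1+\varepsilon)\prod_{k\ne j}(1-s_j/s_k)}.
\]
For $s\in[1,2)$ we have $\psi(-s)\ge1$, and $1\le\mathsf C_J(t)\le(2t)^J$ for $t\ge1$. Thus $|P(-s)|\le(2+2\varepsilon+s)^J\le5^J$. By continuity this also holds at $s=2$. Moreover,
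\[
\prod_{k\ne j}|1-s_j/s_k|\ge\frac{j!\,(J-j)!}{(2J)^J}\ge\frac{J!}{(4J)^J}\ge(4e)^{-J}.
\]
It follows that $\sum_j|c_j|\le(J+1)(20e)^J\le e^{5J}\le e^5D^{1/10}$.

\medskip\noindent\textbf{Total error.}
Both $\widehat\ell_0$ and $\ell(0)$ lie in $[0,1]$, so the claim is trivial for $\Gamma<1$. For $\Gamma\ge1$, note that $\tau_k/\lambda_0\ge\varepsilon$ and that projection onto $[0,1]$ cannot increase the error. Equation (\ref{bias}) and Proposition \ref{replication} give
\[
\E|\widehat\ell_0-\ell(0)|\le2e^{-J\sqrt\varepsilon}+CBD^{-1/10}.
\]
Here $J\sqrt\varepsilon\ge\sqrt{\delta\Gamma/B}/(50\sqrt2)$ and $50\sqrt2<71$. Also $1\le\Gamma\le\log D$, so $D^{-1/10}\le e^{-\sqrt\Gamma/10}$. Since $\delta\le1\le B$, both terms obey the stated bound. \qed

\section{Proofs of the Lower Bounds}

Let $m$ denote the sample size under study, either $N$ or $T$, with $m\le M$. In this section write $\Gamma=m\log D/M$. More data cannot increase the minimax risk. If $\Gamma<1$, we may therefore raise $m$ to $\lceil M/\log D\rceil\le M/400$, which puts $\Gamma$ in $[1,2]$ and affects only $c$. So assume $1\le\Gamma\le\log D$, and set
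\[
K=\lceil4D\rceil,\qquad L=\lceil\log(10K)\rceil,\qquad \Lambda=\frac{LM}{e^2m}.
\]
For $D_0$ large, the condition $D_0\le D\le M/\log^3M$ implies
\[
\log D\le L\le2\log D,\qquad 4\le\Lambda\le\log^2D,\qquad K\Lambda\le M/2,\qquad M/D\ge16 .
\]

\subsection{Lemmas 2 and 3}

\begin{lemma}\label{moments}
If $0<\alpha\le\Lambda/4$, there are random variables $X_0,X_1\in[\alpha,\Lambda]$ with equal moments up to order $L$ such that
\[
\E X_0^{-1}-\E X_1^{-1}\ge\frac3{4\alpha}\exp\big(-12\sqrt{\alpha\Gamma}\big).
\]
\end{lemma}

\begin{proof}
We use Chebyshev's formula (Timan, 1963, Section 2.11). For $a>1$, the uniform distance on $[-1,1]$ from $1/(x-a)$ to the polynomials of degree at most $L$ is $(a-\sqrt{a^2-1})^L/(a^2-1)$. After an affine change of variable, the corresponding distance for $1/x$ on $[\alpha,\Lambda]$ is
\[
d=\frac12\Big(\frac1\alpha-\frac1\Lambda\Big)\Big(\frac{1-t}{1+t}\Big)^L,\qquad t=\sqrt{\alpha/\Lambda}\le\frac12 .
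\]
By the Hahn--Banach and Riesz theorems, some signed measure of total variation one annihilates these polynomials and integrates $1/x$ to $d$. Twice its positive and negative parts are probability laws with equal moments up to order $L$, and their means of $1/x$ differ by $2d$. Finally, $(1-t)/(1+t)\ge e^{-3t}$ and $3Lt=3e\sqrt{\alpha Lm/M}\le12\sqrt{\alpha\Gamma}$.
\end{proof}

For $x\in[0,\Lambda]^K$, a \emph{label} is a random variable $Z\in\{0,\dots,K\}$ with $\Pr(Z=k)=x_k/M$ for $k\ge1$.

\begin{lemma}\label{testing}
Consider two priors under which $x_1,\dots,x_K$ are i.i.d.\ in $[0,\Lambda]$, with equal moments up to order $L$. Given $x$, construct a possibly random market that satisfies Assumptions 1--3 and has $\theta\le1$. Suppose that:
\begin{enumerate}
\item[(i)] given $x$, the data can be simulated from $m$ independent labels without knowing $x$;
\item[(ii)] $\theta$ has variance at most $1/K$ under each prior;
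\item[(iii)] the two prior means of $\theta$ differ by at least $\Delta$, where $K\Delta^2\ge160$.
\end{enumerate}
Then the minimax risk is at least $\Delta/50$.
\end{lemma}

\begin{proof}
Generate each label in two stages. First choose slot $k\ge1$ with probability $\Lambda/M$ each, and slot $0$ otherwise. If the slot is $k\ge1$, keep it as the label with probability $x_k/\Lambda$. In all other cases the label is $0$.

Condition on the slots, whose law does not depend on $x$. The patterns of retentions in different slots are independent. For a slot chosen $d$ times, the probability of any pattern is the prior mean of a polynomial of degree $d$ in $x_k$. The two priors thus give the same conditional law unless some slot is chosen more than $L$ times. That event has probability at most
\[
K\binom mL\Big(\frac\Lambda M\Big)^L\le K\Big(\frac{em\Lambda}{LM}\Big)^L=Ke^{-L}\le0.1 .
\]
By (i), the two error probabilities of any test between the priors sum to at least $0.9$.

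Given an estimator $\widetilde q$, project it onto $[0,1/2]$ and put $\widetilde\theta=\widetilde q/(1-\widetilde q)$. Then $|\widetilde\theta-\theta|\le4|\widetilde q-q|$. Test by choosing the prior whose mean of $\theta$ is nearer to $\widetilde\theta$. Under one of the priors this test errs with probability at least $0.45$. By Chebyshev's inequality, $\theta$ deviates from its mean by $\Delta/4$ or more with probability at most $0.1$. Under that prior, $|\widetilde\theta-\theta|\ge\Delta/4$ therefore has probability at least $0.35$. Hence $\E|\widetilde q-q|\ge0.35\Delta/16\ge\Delta/50$.
\end{proof}

Every Gaussian variable $g$ satisfies $\E g^4\le3(\E g^2)^2$. A Gaussian market obeying Assumption 1 therefore obeys Assumption 2 with $B=3$, and also the second inequality of Assumption 3.

\subsection{Proof for Theorem \ref{lower}(a)}

Take $m=N$. Give each of the $M$ assets an independent label $Z_a$, its sector, and set
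\[
r_a=\tfrac12(f_{Z_a}+\zeta_a).
\]
Here $f_0=0$, while $f_k\sim\mathcal N(K^{-1/2},1)$ for $k\ge1$ and $\zeta_a\sim\mathcal N(0,1)$, all independent. Assumption 1 holds with $\delta=1/4$. By (\ref{omega}), $\|\omega_\lambda\|_\infty\le K^{-1/2}$ for $\lambda\ge1$. So Assumptions 1--3 hold. If sector $k$ has $n_k$ assets, then
\[
\theta=\frac1K\sum_{k=1}^K\frac{n_k}{1+n_k}\le1 .
\]

The labels of the $N$ sampled assets are independent and determine the joint distribution of their returns. Condition (i) holds, even if that distribution is disclosed.

Given $x$, the conditional law of $n_{k'}$ is stochastically decreasing in $n_k$ for $k'\ne k$. The summands of $\theta$ thus have nonpositive conditional covariances, and $\operatorname{Var}(\theta\mid x)\le1/(4K)$. Since $n_k$ is binomial,
\[
\E\Big[\frac1{1+n_k}\,\Big|\,x\Big]=\frac{M}{M+1}\cdot\frac{1-(1-x_k/M)^{M+1}}{x_k}.
\]
Hence $\E[\theta\mid x]$ is an average of $K$ independent variables in $[0,1]$, and its variance is also at most $1/(4K)$. This proves (ii).

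Let $\alpha=169\Gamma$. Since $N\le M/400$, we have $\Lambda\ge\Gamma(M/N)^2/e^2\ge4\alpha$. Take the two laws of Lemma \ref{moments} as priors. By the last display, the prior means of $\theta$ differ by at least
\[
\frac1{2\alpha}\Big(\frac34e^{-156\Gamma}-e^{-169\Gamma}\Big)\ge\frac{e^{-156\Gamma}}{676\,\Gamma}\ge e^{-163\Gamma}=:\Delta .
\]
Finally, $K\Delta^2\ge4D^{1-326/400}\ge160$ for $D_0$ large. Lemma \ref{testing} completes the proof. \qed

\subsection{Proof for Theorem \ref{lower}(b)}

Take $m=T$. Fix $K$ disjoint groups of $p=\lfloor M/K\rfloor\ge\Lambda$ assets. Let $v_k$ be $p^{-1/2}$ times the indicator vector of group $k$, and let $v_0=0$. In each period draw a label $Z$, a uniform sign $\epsilon$, and a vector $\zeta$ of $M$ uniform signs, all independent. Set
\[
r=\frac12\Big(K^{-1/2}\sum_{k=1}^Kv_k+\zeta+\epsilon\sqrt M\,v_Z\Big).
\]
Then
\[
\Sigma=\frac14\Big(I+\sum_kx_kv_kv_k^\top\Big),\qquad \theta=\frac1K\sum_k\frac1{1+x_k}\le1 .
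\]

We check the assumptions. We have $\E r_a^2\le\frac14(2+\Lambda/p)\le1$ and $\Sigma\succeq I/4$, which is Assumption 1. Also $\|r\|\le\frac32\sqrt M$, so $V\le3$, which gives Assumption 2. For $\lambda\ge1$, (\ref{omega}) gives
\[
\omega_\lambda=\sum_kb_kv_k,\qquad 0\le b_k\le\frac{2}{\sqrt K\,(5+x_k)}.
\]
Thus $\|\omega_\lambda\|_\infty^2\le1/D$ and $\|\omega_\lambda\|\le2/5$. With $b_0=0$,
\[
1-\omega_\lambda^\top r=(1-\omega_\lambda^\top\mu)-\tfrac12\omega_\lambda^\top\zeta-\tfrac12\epsilon\sqrt M\,b_Z .
\]
The first term lies in $[0,1]$. The second has $L^4$ norm at most $3^{1/4}/5\le0.3$. The third has fourth moment at most
\[
\frac M{K^2}\sum_k\frac{x_k}{(5+x_k)^4}\le\frac{M}{125K}.
\]
The $L^4$ norm of the sum is therefore at most $1.3+0.3(M/D)^{1/4}\le(M/D)^{1/4}$, because $M/D\ge16$. This is Assumption 3.

The returns of all $M$ assets can be simulated from the $T$ labels, so (i) holds. Take $\alpha=1$ in Lemma \ref{moments}, and let $x_k$ be distributed as $X_0-1$ or as $X_1-1$. Then $\theta$ is an average of $K$ independent variables in $[0,1]$, which gives (ii). The prior means differ by at least $\Delta=\frac34e^{-12\sqrt\Gamma}$. Since $\Gamma\le\log D$, we have $K\Delta^2\ge160$ for $D_0$ large. Lemma \ref{testing} applies. \qed

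\subsection{Proofs for Corollary \ref{threshold} and the lower bound in Theorem \ref{selection}}

Sufficiency in Corollary \ref{threshold} is Theorem \ref{upper}. If $\Gamma\not\to\infty$, then $N\log D/M$ or $T\log D/M$ is bounded along a subsequence. Since $D\to\infty$, the corresponding part of Theorem \ref{lower} eventually applies and keeps $\mathcal R_1$ away from zero.

For Theorem \ref{selection} with $T\le N$, use the market of the preceding subsection with uniform $\pi$. That argument allowed all assets to be observed.

For $N<T$, take $m=N$ and use the change of measure of Wu and Yang (2019). Draw $X$ from one of the laws of Lemma \ref{moments} with $\alpha=1$. Set $x_k=X$ with probability $1/X$, and $x_k=0$ otherwise, independently over $k$. Then $\E x_k^j=\E X^{j-1}$ for $j\ge1$, so the two priors have equal moments up to order $L$.

The market contains asset $k\ge1$ exactly when $x_k>0$. That asset has $\pi_k=x_k/M$ and return $\frac12\mathcal N(K^{-1/2},1)$. Asset $0$ has the remaining probability, which is at least $1/2$, and return $\frac12\mathcal N(0,1)$. All returns are independent. Every selection probability is at least $1/M$, Assumption 1 holds, and (\ref{omega}) gives $\|\omega_\lambda\|_\infty^2\le4/K\le1/D$. So Assumptions 1--3 hold.

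The $N$ draws are labels, which gives (i). Also $\theta=K^{-1}\#\{k:x_k>0\}$, which gives (ii). The prior mean of $\theta$ is $\E X^{-1}$, so (iii) holds with $\Delta=\frac34e^{-12\sqrt\Gamma}$ as before. Lemma \ref{testing} completes the proof. \qed

\section{Proof for Proposition \ref{generic}}

Order the $\sigma_k$ decreasingly and fix an asset $a$. Put $b_k=SR_k\,v_{k,a}/\sigma_k$, so that $\sum_kb_k^2\le\eta^2$. By (\ref{omega}),
\[
|\omega_{\lambda,a}|\le\Big|\sum_k\frac{\sigma_k^2}{\sigma_k^2+\lambda}\,\epsilon_kb_k\Big|\le\max_{j}\Big|\sum_{k\le j}\epsilon_kb_k\Big| .
\]
The second inequality follows by summation by parts, because the factors $\sigma_k^2/(\sigma_k^2+\lambda)$ are nonincreasing in $k$ and lie in $[0,1]$. The right side does not depend on $\lambda$. By the maximal form of Hoeffding's inequality, it exceeds $2\eta\sqrt{\log M}$ with probability at most $2/M^2$. A union bound over the $M$ assets finishes the proof. \qed

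\end{document}
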